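# A Sharp Bound on the Price of Aggregation under Optimal Fair Penalties for Exchangeable Prosumers with Linear Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A profit-maximizing aggregator buys the uncertain output of distributed energy resources (DERs) at one uniform price and passes her shortfall penalty on to their owners. Alshehri, Ndrio, Bose and Başar share this penalty proportionally, and justify that rule by five fairness axioms. We ask what the best rule satisfying the same axioms achieves. For two or more prosumers with linear utilities and any bounded exchangeable capacities, we construct a fair rule and a price under which a symmetric equilibrium exists, and every symmetric equilibrium gives the aggregator at least half of the efficient surplus. The wholesale market then keeps at least half of the savings from direct DER participation. The constant one half is optimal, whereas the proportional rule guarantees no positive fraction. When capacities are identical, equal splitting with a purchase limit attains the guarantee in the unique coarse correlated equilibrium.

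## 1 Introduction

Rooftop solar panels, batteries and other DERs are too small to bid in wholesale electricity markets, so they participate through aggregators. An aggregator who profits from the gap between the wholesale price and her purchase price buys too little. Alshehri, Ndrio, Bose and Başar [1] measure this loss by the *Price of Aggregation* (PoAg). In their example with linear utilities and identical, uniformly distributed capacities, aggregation delivers half of the savings of direct participation [1, Proposition 2].

One line of work removes the loss by changing the tariff. Gao, Alshehri and Birge [2] obtain full efficiency with participation fees, and show by example that a per-unit price alone is inefficient. Fairness constraints on an aggregator's pricing are studied in [3].

A second line studies how a pool should divide its imbalance cost. Lin and Bitar [4] analyze the proportional rule adopted in [1], and other rules appear in [5, 6, 7]. These works do not design the rule to offset an intermediary's markup.

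With identical capacities, the game of [1] reduces to selling to a newsvendor [8]. Constant efficiency guarantees are known for that problem under a regularity condition on the distribution [9].

This paper keeps the uniform price and the five axioms listed in [1], and treats the penalty rule as a design variable. We assume linear utilities and exchangeable capacities. Section 2 gives a one-parameter family of fair rules that is optimal for sustaining symmetric supply. Section 3 shows that this family secures half of the efficient surplus in symmetric equilibrium, with no fees and no regularity condition, and that no fair rule guarantees more. Section 4 derives a sharp bound on PoAg, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

Two underlying ideas are known. A principal can profit from externalities among her agents [10], and competition among newsvendors offsets a supplier's markup [11]. Our contribution is to determine exactly what these effects can guarantee under the axioms.

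## 2 The Game with a Choice of Penalty Rule

There are $N\ge2$ prosumers. Their random capacities $\mathbf C\in[0,\bar C]^N$ are *exchangeable*, meaning that their joint law is invariant under permutations. Atoms and arbitrary dependence are allowed. We call the capacities *identical* if $C_1=\dots=C_N=:C$.

As in [1, Section 5], each prosumer values consumption at $\gamma$ per unit. The aggregator $\mathcal A$ posts a price $\rho$. Prosumer $i$ then offers $x_i\in[0,\bar C]$ before $\mathbf C$ is realized, and his shortfall is $z_i=x_i-C_i$. The aggregator sells the offers at the day-ahead price $\lambda_{\rm DA}$ and buys back any net deficit at the expected real-time price $\lambda_{\rm RT}>0$. She charges prosumer $i$ the penalty $\lambda_{\rm RT}\phi_i(\mathbf x;\mathbf C)$.

A measurable rule $\phi$ is *fair* if it satisfies the axioms in [1, Figure 2]:

- Nonnegativity: $\phi_i\ge0$.
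- Budget balance: $\sum_i\phi_i=(\sum_i z_i)^+$.
- No exploitation: $z_i\le0$ implies $\phi_i=0$.
- Symmetry: $z_i=z_j$ implies $\phi_i=\phi_j$.
- Monotonicity: $z_i\ge z_j$ implies $\phi_i\ge\phi_j$.

The *proportional rule* divides the deficit in proportion to the $z_i^+$.

Put $\tau=(\lambda_{\rm DA}-\gamma)/\lambda_{\rm RT}$ and $t=(\rho-\gamma)/\lambda_{\rm RT}$. We call $t$ the price. Let $\bar x$ be the mean offer, $M=\frac1N\sum_i C_i$ the mean capacity, and $L(x)=\mathbb E(x-M)^+$. In units of $\lambda_{\rm RT}$, prosumer $i$'s gain, $\mathcal A$'s profit per prosumer, and the total surplus per prosumer are
$$\pi_i=tx_i-\mathbb E\phi_i,\qquad \Pi=(\tau-t)\bar x,\qquad W(\bar x)=\tau\bar x-L(\bar x).$$
The *efficient surplus* is $W^*=\max_{[0,\bar C]}W$. It includes all gains from pooling.

As in [1], a *symmetric equilibrium* is a pure Nash equilibrium in which all offers are equal. A *coarse correlated equilibrium* is a distribution of offer profiles from which nobody gains in expectation by switching to a fixed offer. This class contains all pure and mixed Nash equilibria. A zero offer earns zero, so in every equilibrium the expected surplus is at least the expected profit.

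**Definition 1 (Target rule).** Fix $q\in[0,\bar C]$. If all offers are equal, or some offer exceeds $q$, the rule $\phi^q$ is proportional. Otherwise, consider the nonempty sets $\{j:z_j\ge s\}$ with $s>0$. Select the one with the lowest mean offer, breaking ties toward the largest set, and split the deficit equally among its members. If there is no such set, nobody pays.

Each $\phi^q$ is fair, and $\phi^0$ is the proportional rule. Suppose that all prosumers offer $q$ except prosumer $i$, who offers $y=q-\Delta<q$. Then
$$R_i=\#\{j:C_j\le C_i+\Delta\}$$
prosumers, himself included, have a shortfall at least as large as his. If he defaults, the rule selects exactly these prosumers. His expected penalty is therefore
$$\Phi(q,y)=\mathbb E\left[\big(N(q-M)-\Delta\big)^+\,\frac{\mathbb 1\{C_i<y\}}{R_i}\right].\tag{1}$$
By nonnegativity, budget balance and monotonicity, no fair rule can charge him more.

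**Proposition 1 (Optimality of Target Rules).** *Suppose the common offer $x$ is a symmetric equilibrium at price $t$ under some fair rule. Then at the same price, $\phi^x$ or $\phi^0$ has a symmetric equilibrium with offer at least $x$.*

## 3 Studying the Equilibria under Fair Rules

**Theorem 1 (Half of the Efficient Surplus).** *Let $N\ge2$, let utilities be linear and capacities exchangeable, and suppose $W^*>0$. There are a target rule and a price $t\in(0,\tau)$ such that a symmetric equilibrium exists, and every symmetric equilibrium satisfies*
$$W\ge\Pi\ge\tfrac12W^*.$$

Because the bound applies to profit, it survives when $\mathcal A$ chooses the rule and the price in her own interest.

The proportional rule also satisfies the *stand-alone bound* $\phi_i\le z_i^+$, called ex-post individual rationality in [5]. This bound is not among the five axioms. Target rules satisfy it at every symmetric equilibrium, where they are proportional, but they can violate it after a deviation. The next result shows that such violations are unavoidable, and that one half cannot be improved.

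**Theorem 2 (Sharpness).** *Let utilities be linear, and fix $N\ge2$, $\tau\in(0,1]$ and $\delta>0$.*

*(a) For some distribution of identical capacities with $W^*>0$, every coarse correlated equilibrium, under every fair rule and at every price, has expected profit at most $(\frac12+\delta)W^*$.*

*(b) For another such distribution, the bound is $\delta W^*$ for all fair rules that satisfy the stand-alone bound.*

*In each case, the same bound holds for the surplus at any outcome that maximizes profit over prices and the rules in question.*

Part (b) uses the familiar equal-revenue example of monopoly pricing (see, e.g., [12]).

Theorem 1 does not exclude asymmetric equilibria. For identical capacities, which is the case where [1] computes PoAg, a simpler rule excludes them if $\mathcal A$ may limit her purchase from each prosumer.

**Theorem 3 (Unique Equilibrium).** *In the setting of Theorem 1, let capacities be identical, and let the deficit be split equally among all prosumers with $z_i>0$. There are a limit $q\le\bar C$ and a price $t$ such that the game with offers in $[0,q]$ has a unique coarse correlated equilibrium. In it, everybody offers $q$ and $\Pi=\frac12W^*$.*

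## 4 Price of Aggregation

At a wholesale price $p$, let $V_{\mathcal A}(p)$ be the supremum of $\mathcal A$'s total profit over prices and fair rules that admit a symmetric equilibrium. If there are several such equilibria, fix any selection. Prosumers who participate directly earn in total
$$V_{\mathcal P}(p)=N\max_{y\in[0,\bar C]}\big\{(p-\gamma)y-\lambda_{\rm RT}\,\mathbb E(y-C_1)^+\big\}.$$

In both models, the supply offer is the slope of the convex function $V$. As in [1], the cost of procuring $X$ units is the integral of the inverse supply offer, which is
$$c(X)=\sup_p\{pX-V(p)\}.$$
The system operator meets a demand $D$ at least cost, using this offer and conventional generators with convex costs and capacity limits. Write $\mathcal C^*_{\mathcal A}$, $\mathcal C^*_{\mathcal P}$ and $\mathcal C^*_0$ for the optimal costs with aggregation, with direct participation, and without DERs. Assume that $\mathcal C^*_0$ is finite and $\mathcal C^*_{\mathcal P}>0$. Then $\mathsf{PoAg}=\mathcal C^*_{\mathcal A}/\mathcal C^*_{\mathcal P}$.

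**Proposition 2.** *Let $N\ge2$, let utilities be linear and capacities exchangeable, and let $\mathcal A$ choose a fair rule as above. Then*
$$\mathcal C^*_0-\mathcal C^*_{\mathcal A}\ge\tfrac12\big(\mathcal C^*_0-\mathcal C^*_{\mathcal P}\big),\qquad\text{that is,}\qquad \mathsf{PoAg}\le\frac12\left(1+\frac{\mathcal C^*_0}{\mathcal C^*_{\mathcal P}}\right).$$
*The share $\frac12$ of the savings is best possible. If $\mathcal A$ must use the proportional rule, no positive share is guaranteed.*

Thus the share that [1] finds for the uniform distribution becomes a guarantee for every exchangeable distribution once the rule is chosen well.

## 5 Illustrative Examples

Let capacities be identical and uniform on $[0,1]$, and let $0<\tau\le1$. Then $L(x)=x^2/2$ and $W^*=\tau^2/2$. Under the proportional rule each prosumer offers $t$. The aggregator therefore sets $t=\tau/2$ and earns $W^*/2$.

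Now keep this price and use the target $q=\tau$. If everybody offers $q$, each prosumer earns zero. By (1), lowering his offer to $y$ earns
$$ty-\Phi(q,y)=y(\tau-y)\left(\tfrac1N-\tfrac12\right)\le0.$$
Raising it incurs a marginal penalty of at least $\tau>t$. Hence $q$ is an equilibrium, and supply doubles to the efficient level at an unchanged price. The aggregator keeps the whole surplus here, so the gain in efficiency need not benefit prosumers.

For a heavier tail, take the distribution in the proof of Theorem 2(b) with $\varepsilon=0.01$. The proportional rule then yields a profit of at most $0.18\,W^*$, while a target rule yields at least $0.5\,W^*$.

## 6 Conclusions and Future Directions

For exchangeable prosumers with linear utilities, the five axioms allow a uniform price to secure half of the efficient surplus in symmetric equilibrium, and no more in the worst case. Imposing the stand-alone bound at all offer profiles reduces the guarantee to zero.

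We have proved uniqueness among all equilibria only for identical capacities with a purchase limit. Whether it can be achieved under general dependence remains open. Guarantees for heterogeneous prosumers or nonlinear utilities are another direction.

## 7 Appendix

### 7.1 Proof of Proposition 1

We first recall why the proportional game is concave [1, 4]. With $S^+=\sum_jz_j^+$ and $S^-=\sum_j(-z_j)^+$, the rule is $\phi^0_i=z_i^+(1-S^-/S^+)^+$. It lies in $[0,z_i^+]$ and is jointly continuous.

On $z_i>0$, the ratio $z_i/S^+$ is concave in $z_i$ and $S^-$ is constant, so $\phi_i^0$ is convex there. Since $\phi_i^0$ is continuous, nonnegative and zero for $z_i\le0$, it is convex in $x_i$ everywhere, with slopes in $[0,1]$. Kakutani's theorem therefore gives a symmetric equilibrium on any compact interval of offers.

Now let $x$ be a symmetric equilibrium of some fair rule.

Suppose that raising one's offer from $x$ is profitable under $\phi^0$. Take a symmetric equilibrium $x'$ of $\phi^0$ with offers restricted to $[x,\bar C]$. Then $x'>x$, and by concavity $x'$ is also an unrestricted equilibrium.

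Otherwise, raising one's offer is unprofitable under $\phi^x$ as well. Under the given rule, some prosumer pays at least $L(x)$ in expectation, and would pay at most $\Phi(x,y)$ after moving to $y<x$. Hence $ty-\Phi(x,y)\le tx-L(x)$, and $x$ is an equilibrium under $\phi^x$. ∎

### 7.2 Proof of Theorem 1

The proof has five steps. If the proportional rule does not already suffice, then low capacities must be frequent. A target rule then makes it expensive to reduce one's offer.

Since $W^*>0$, we have $\tau>0$. Choose the unit of energy so that $W^*=2\tau$, and put $w=W/\tau$. We must obtain $\Pi\ge\tau$. Define
$$J(s)=\mathbb P(C_1<s,\ M<s),$$
$$J_0(s)=\begin{cases}0,&s\le1,\\ 1-1/s,&s>1,\end{cases}\qquad v(s)=\begin{cases}s,&s\le1,\\ 1+\log s,&s>1.\end{cases}$$
Note that $\int_0^yJ_0=y-v(y)$.

*Step 1: When the proportional rule suffices.* Under $\phi^0$, let $G(x)$ be the right derivative of a prosumer's expected penalty in his own offer, when all offer $x<\bar C$.

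The right derivative of $\phi^0_i$ vanishes unless $C_i\le x$ and $M\le x$. In that event it equals $\beta+(1-\beta)z_i/S^+$, where $\beta=1-S^-/S^+\in[0,1]$. (If $S^+=S^-=0$, the derivative is $1$ and we set $\beta=1$.) Put $k=\#\{i:C_i\le x\}$. Summing over $i$ and using exchangeability gives
$$G(x)=\tfrac1N\,\mathbb E\big[(1+(k-1)\beta)\,\mathbb 1\{M\le x\}\big]\le\mathbb P(C_1\le x,\ M\le x).\tag{2}$$
Both $k$ and $\beta$ are nondecreasing in $x$, so $G$ is nondecreasing.

Suppose that $G(s)<\tau J_0(s)$ for some $s<\bar C$, which forces $s>1$. Use $\phi^0$ with the price $t=\tau J_0(s)$. A symmetric equilibrium exists by Section 7.1. Every symmetric equilibrium exceeds $s$, because $G<t$ on $[0,s]$. Thus $\Pi\ge(\tau-t)s=\tau$, and we are done.

From now on, assume that $G\ge\tau J_0$ on $[0,\bar C)$. Letting $x\uparrow y$ in (2), and using $L(y)=\int_0^y\mathbb P(M<s)\,ds\ge\int_0^yJ$, we obtain
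$$J\ge\tau J_0\quad\text{and}\quad w\le v\qquad\text{on }[0,\bar C].\tag{3}$$

*Step 2: Two bounds on the deviator's penalty.* For $0\le y<q\le\bar C$ and $\Delta=q-y$, we claim that
$$\Phi(q,y)\ge\int_0^yJ+\frac\Delta2J(y),\tag{4}$$
$$\Phi(q,y)\ge L(y)+\frac\Delta2J(y-\Delta).\tag{5}$$

Put $\theta=1-1/N\ge\frac12$. Since $R_1\le N$, formula (1) gives
$$\Phi(q,y)\ge\mathbb E\big[(y-M+\theta\Delta)\,\mathbb 1\{C_1<y,\ M<y\}\big]\ge\mathbb E\big(y-\max\{C_1,M\}\big)^++\frac\Delta2J(y).$$
This is (4).

For (5), average (1) over $i$ to get
$$\Phi(q,y)=\mathbb E\big[(y-M+\theta\Delta)^+\,r\big],\qquad r=\sum_{i:\,C_i<y}\frac1{R_i}.$$
Fix a realization with $M<y$, and put $u=(y-M)/\Delta$. Set $n_0=N$ and, for $\ell\ge1$,
$$n_\ell=\#\{i:C_i<y-(\ell-1)\Delta\},\qquad p_\ell=n_\ell/n_{\ell-1},$$
with $0/0=0$. Only finitely many $p_\ell$ are nonzero.

A prosumer counted in $n_\ell$ but not in $n_{\ell+1}$ has $R_i\le n_{\ell-1}$ and $y-C_i\le\ell\Delta$. Consequently,
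$$r\ge\sum_{\ell\ge1}p_\ell(1-p_{\ell+1})\ge\sum_{\ell\ge1}p_\ell\prod_{m>\ell}(1-p_m)=1-\prod_{\ell\ge1}(1-p_\ell),$$
$$u\le\sum_{\ell\ge1}\frac{n_\ell}N=\sum_{\ell\ge1}p_1\cdots p_\ell\le p_1\prod_{\ell\ge2}(1+p_\ell).$$
Write $a=p_1$ and $b=p_2$. These bounds give $r\ge a+b-ab$ and $u(1-r)\le a(1-a)(1-b^2)$. Hence
$$(u+\theta)r-u\ge\theta(a+b-ab)-a(1-a)(1-b^2).$$
The right side is at least $ab/2$, as two cases show.

- Let $a\le\frac12$. Since $M<y$, we have $a\ge1/N$, so $\theta a\ge a(1-a)$. Also $\theta b(1-a)\ge ab/2$. Adding these inequalities gives the claim.
- Let $a>\frac12$. Since $\theta\ge\frac12$, twice the excess over $ab/2$ is at least $(2a-1)(a-b)+2a(1-a)b^2$. This is nonnegative if $b\le a$. If $b>a$, it is nonnegative because $2a-1\le b$, $b-a\le b(1-a)$ and $2a>1$.

As $ab=n_2/N$, we have shown that on $\{M<y\}$,
$$(y-M+\theta\Delta)\,r\ge y-M+\frac{\Delta}{2}\cdot\frac{n_2}{N}.$$
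By exchangeability, $\mathbb E[(n_2/N)\mathbb 1\{M<y\}]=\mathbb P(C_1<y-\Delta,\ M<y)\ge J(y-\Delta)$. Taking expectations proves (5).

*Step 3: Choosing the target.* Put $B(x)=((4-x)^+)^2/16$, and let $q$ maximize $w+B$ on $[0,\bar C]$. Since $\max w=2$,
$$w(q)\ge2-B(q),\qquad w(q)-w(y)\ge B(y)-B(q)\quad\text{for all }y\in[0,\bar C].\tag{6}$$
The function $v+B$ is increasing, and its value at $2.2$ is below $1.991$. By (3) and (6), it follows that $q>2.2$.

Let $y_0=q/2+0.9$, so that $2<y_0<q$. With $\Delta=q-y$, we claim that
$$w(q)-v(y)+\frac\Delta2J_0(y)>\frac\Delta q\qquad\text{for }0\le y\le y_0,\tag{7}$$
$$w(q)-w(y)+\frac\Delta2J_0(y-\Delta)>\frac\Delta q\qquad\text{for }y_0\le y<q.\tag{8}$$

For (7), by (6) it suffices to prove that
$$f(y)=2-B(q)-v(y)+\frac{q-y}2J_0(y)-\frac{q-y}q$$
is positive on $[0,y_0]$. On $[0,1]$, $f$ decreases to $f(1)=1/q-B(q)$. This is positive, since $B(q)<\frac14$ and $B$ vanishes beyond $4$. On $(1,y_0]$ we have $f''(y)=(y-q)/y^3<0$. So it remains to check $f(y_0)>0$.

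Substituting $q=2y_0-1.8$ gives
$$f(y_0)=g(y_0)-\tfrac14\big((2.9-y_0)^+\big)^2,\qquad g(s)=\frac s2-0.9+\frac{0.9}s+\frac{0.9}{2s-1.8}-\log s.$$
The function $g$ is convex, so it lies above its tangents.

- On $[2,2.7]$, the tangent at $2.4$ gives $g(s)\ge0.099-0.273(s-2.4)$. At the endpoints this line equals $0.2082$ and $0.0171$. The convex function $(2.9-s)^2/4$ equals $0.2025$ and $0.01$ there, so it lies below the line throughout.
- For $s\ge2.7$, the bounds $g(3.15)>0.013$ and $0<g'(3.15)<0.003$ give $g(s)>0.01\ge\frac14((2.9-s)^+)^2$.

This proves (7).

For (8), note that $y-\Delta=2y-q\ge1.8$, so $\frac12J_0(y-\Delta)\ge\frac29$. Also $w(q)\ge w(y)$ by (6). This settles the case $q>4.5$.

Let $q\le4.5$. Integrating $-B'(s)\ge(4-s)/8$ and using (6) gives $w(q)-w(y)\ge\Delta(8-q-y)/16$. It therefore suffices to prove that
$$h(q,y)=1-\frac{q+y}{16}-\frac1{4y-2q}-\frac1q>0.$$
The point $(q,y)$ lies in the quadrilateral with vertices $(2.2,2)$, $(2.2,2.2)$, $(4.5,4.5)$ and $(4.5,3.15)$, on which $h$ is jointly concave. Its values at these vertices exceed $0.005$, $0.04$, $0.1$ and $0.02$, respectively. This proves (8).

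*Step 4: The target is an equilibrium.* Use the rule $\phi^q$ and the price $t=\tau(1-1/q)$. When all offer $q$, each prosumer pays $L(q)$ in expectation, and $\Pi=\tau$.

Recall that $L(x)=\tau(x-w(x))$. Using (3), combine (4) with (7) when $y\le y_0$, and (5) with (8) when $y\ge y_0$. In both cases,
$$L(q)-\Phi(q,y)<\tau\left(\Delta-\frac\Delta q\right)=t\Delta.$$
So lowering one's offer is strictly unprofitable. If $q<\bar C$, a higher offer is settled proportionally. It is unprofitable by concavity, since $G(q)\ge\tau J_0(q)=t$.

We record one more consequence. Since $w\le v$ and $J_0$ is nondecreasing, each of (7) and (8) implies $w(q)-w(y)+\frac\Delta2J_0(y)>\Delta/q$. With (3), this gives
$$L(q)-L(y)-\frac{q-y}2J(y)<t(q-y)\qquad\text{for all }y\in[0,q).\tag{9}$$

*Step 5: No smaller symmetric equilibrium exists.* Suppose that all offer $x<q$, so that each pays $L(x)$ in expectation. Let prosumer $i$ alone raise his offer by $\eta\in(0,q-x]$. By Definition 1, he pays nothing unless his shortfall is positive and weakly the largest, which requires $C_i\le\min_jC_j+\eta$. When he does pay, the deficit is split equally among all defaulters.

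Let $A_\eta$ be his payment averaged over the $N$ choices of $i$. By exchangeability, his expected penalty is $\mathbb EA_\eta$. Always $A_\eta\le(N(x-M)+\eta)^+$. Moreover:

- If $\min_jC_j\ge x-\eta$, this gives $A_\eta\le(N+1)\eta$.
- If $\min_jC_j<x-\eta$, every choice of $i$ who pays was already a defaulter. The shares of these choices sum to at most one, so $A_\eta\le(x-M)^++\eta/N$.

Thus $(A_\eta-(x-M)^+)/\eta\le N+1$. As $\eta\downarrow0$, the upper limit of this ratio is at most $\frac12$ on $\{M<x\}$, at most $1$ on $\{M=x\}$, and $0$ on $\{M>x\}$. By the reverse Fatou lemma, convexity of $L$, and (9),
$$\limsup_{\eta\downarrow0}\frac{\mathbb EA_\eta-L(x)}\eta\le\mathbb P(M\le x)-\tfrac12\mathbb P(M<x)\le\frac{L(q)-L(x)}{q-x}-\tfrac12J(x)<t.$$
A small increase is therefore profitable. Every symmetric equilibrium has offer at least $q$, and hence $\Pi\ge\tau$. ∎

### 7.3 Proof of Theorem 2

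Fix $\varepsilon\in(0,1)$ and put $\bar C=1/\varepsilon$. Let the common capacity $C\in[1,\bar C]$ satisfy
$$\mathbb P(C\le s)=\tau\big(1-(1-\varepsilon)s^{-\alpha}\big),\qquad1\le s<\bar C,$$
with $\alpha=2$ in part (a) and $\alpha=1$ in part (b). Integration gives, respectively,
$$W^*=\tau\big[1+(1-\varepsilon)^2\big]\qquad\text{and}\qquad W^*=\tau\big[1+(1-\varepsilon)\log(1/\varepsilon)\big].$$

Consider a coarse correlated equilibrium with expected mean offer $x$. By budget balance and Jensen's inequality, the prosumers' average payoff is at most $tx-L(x)$. If $x\le1$, the expected surplus is at most $\tau$, and so is the expected profit. Suppose that $x>1$.

(a) By no exploitation, each prosumer can secure $t$ by offering $1$. Hence
$$t(x-1)\ge L(x)=\tau(x-1)\left(1-\frac{1-\varepsilon}x\right).$$

(b) By the stand-alone bound, each prosumer can secure $ty-L(y)$ by offering $y$. Hence $t(x-y)\ge L(x)-L(y)$. Dividing by $x-y$ and letting $y\uparrow x$ gives $t\ge\mathbb P(C<x)$.

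In both cases $t\ge\tau(1-(1-\varepsilon)/x)$, so the expected profit is at most $(1-\varepsilon)\tau$. Profit therefore never exceeds $\tau$.

Under the proportional rule at $t=\varepsilon\tau/2$, an equilibrium exists. It has $x\ge1$, because each prosumer can secure $t$, so its profit exceeds $(1-\varepsilon)\tau$. Every profit-maximizing outcome thus has $x\le1$ and surplus at most $\tau$. Taking $\varepsilon$ small proves all the claims. ∎

### 7.4 Proof of Theorem 3

Normalize as in Section 7.2. For identical capacities, $G(s)=\mathbb P(C\le s)$ and $J(s)=\mathbb P(C<s)$.

If $G(s)<\tau J_0(s)$ for some $s<\bar C$, take $q=s$ and $t=\tau J_0(s)$. Then (9) holds because $L(q)-L(y)\le(q-y)G(q)$. Otherwise, take $q$ and $t$ from Steps 3 and 4. In either case, (9) holds and $(\tau-t)q=W^*/2$.

As in smoothness arguments [13], we sum the gains from unilateral moves to $q$. Let $\psi$ denote equal splitting among defaulters, and put
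$$\chi(y)=\frac{q-y}2\,\mathbb 1\{C<y\}+(q-C)^+\,\mathbb 1\{C\ge y\}.$$
We claim that for every $\mathbf x\in[0,q]^N$ and every realization of $C$,
$$\sum_i\big[\psi_i(q,\mathbf x_{-i})-\psi_i(\mathbf x)\big]\le\sum_i\chi(x_i).\tag{10}$$

Both sides vanish if $C\ge q$. Otherwise, let $K=\{j:x_j>C\}$ and $k=|K|$. A prosumer $i\in K$ who moves to $q$ pays at most $(q-x_i)/k$ more. A prosumer $i\notin K$ pays nothing before moving. Afterwards he pays at most the mean shortfall of the $k+1$ defaulters, which is
$$q-C-\frac1{k+1}\sum_{j\in K}(q-x_j).$$
If $k\ne1$, then (10) holds term by term. If $K=\{j\}$, the term of $j$ exceeds $\chi(x_j)$ by at most $(q-x_j)/2$. Each other term falls below $\chi(x_i)$ by at least that amount, and there is at least one such term because $N\ge2$. This proves (10).

Now $\mathbb E\chi(y)$ is exactly the left side of (9), and $\chi(q)=0$. Therefore
$$\sum_i\big[\pi_i(q,\mathbf x_{-i})-\pi_i(\mathbf x)\big]>0\qquad\text{whenever }\mathbf x\ne(q,\dots,q).$$
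Applied to profiles with a single offer below $q$, this shows that $(q,\dots,q)$ is a strict Nash equilibrium. In any coarse correlated equilibrium the sum has nonpositive expectation, so $\mathbf x=(q,\dots,q)$ almost surely. ∎

### 7.5 Proof of Proposition 2

By exchangeability and convexity, $L(y)\le\mathbb E(y-C_1)^+$. Hence $V_{\mathcal P}(p)\le N\lambda_{\rm RT}W^*$ when $\lambda_{\rm DA}=p$. If $W^*>0$, Theorem 1 gives $V_{\mathcal A}(p)\ge\frac12V_{\mathcal P}(p)$. If $W^*=0$, the same inequality holds because $\mathcal A$ can earn zero. It follows that
$$c_{\mathcal A}(X/2)=\sup_p\{pX/2-V_{\mathcal A}(p)\}\le\tfrac12c_{\mathcal P}(X).$$

Average an optimal dispatch under direct participation with an optimal dispatch without DERs. The average is feasible and uses half as much DER supply. By convexity of the generator costs, its cost under aggregation is at most $\frac12(\mathcal C^*_{\mathcal P}+\mathcal C^*_0)$. This proves the bound.

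For sharpness, take one unlimited generator with constant marginal cost $\kappa\in(\gamma,\gamma+\lambda_{\rm RT}]$, and let $D\ge N\bar C$. By convex duality, the savings in the two models are $V_{\mathcal A}(\kappa)$ and $V_{\mathcal P}(\kappa)$. For identical capacities, $V_{\mathcal P}(\kappa)=N\lambda_{\rm RT}W^*$. The two remaining claims now follow from parts (a) and (b) of Theorem 2. ∎
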